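# On Non-Uniqueness of the Quasistatic Evolution of Damage in an Elastic Ball after Complete Damage at One Point

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the quasistatic evolution of damage in an isotropic elastic ball in dimension two or three. The stress is $\sigma=\zeta^kA\mathbf e(\mathbf u)$, and the damage field $\zeta$ solves the associated parabolic equation, with no residual stiffness and no irreversibility constraint. We treat the Frémond–Nedjar law $k=1$ for Lamé constants with $\lambda\ge0$, and the Ambrosio–Tortorelli law $k=2$ for $\lambda>2\mu$. We construct a smooth, strictly positive initial damage field and a constant normal traction for which, without body forces, the centre of the ball becomes completely damaged in finite time and the evolution then continues, for a short time, in a continuum of different ways. Every continuation is smooth and strictly positive after the singular time and satisfies the energy equality across it.

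## 1 Introduction

In gradient models of damage, the state of an elastic body $\Omega$ consists of a displacement $\mathbf u$ and a field $\zeta\in[0,1]$, which weakens the stiffness and vanishes where the material has failed. We consider the system

$$\operatorname{div}\sigma=0,\qquad \sigma=\zeta^kA\mathbf e(\mathbf u)\quad\text{in }\Omega, \tag{1}$$

$$\zeta_t-\Delta\zeta=g(\zeta)-\tfrac k2\,\zeta^{k-1}A\mathbf e(\mathbf u)\cdot\mathbf e(\mathbf u)\quad\text{in }\Omega, \tag{2}$$

$$\sigma\mathbf n=p\,\mathbf n,\qquad \zeta=1\quad\text{on }\Gamma=\partial\Omega. \tag{3}$$

Here $\mathbf e(\mathbf u)$ is the symmetric gradient, $A\mathbf e=2\mu\mathbf e+\lambda(\operatorname{tr}\mathbf e)I$, and $g$ is a smooth function, such as a constant damage threshold or a multiple of $1-\zeta$. For $k=1$ this is the rate-dependent model of Frémond and Nedjar [9] without the irreversibility constraint. For $k=2$ it is the viscous evolution for the Ambrosio–Tortorelli energy [2] of phase-field fracture [6], without residual stiffness.

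A smooth solution with $\zeta>0$ is determined by its data. The question is what happens once $\zeta$ reaches zero. The local existence results of Bonetti and Schimperna [4] and of Kuttler and Shillor [17] for closely related systems stop before this time. Generalized solutions beyond it have been constructed for rate-independent [5], irreversible [13] and viscoelastic [22] models, but these works do not decide whether the continuation is unique. Loss of uniqueness by bifurcation is familiar in rate-independent models [20], which lack the term $\zeta_t$. For the scalar parabolic Ambrosio–Tortorelli system with residual stiffness, Rakovsky [21] proves smoothness and identifies a uniqueness class.

Our starting point is the paper of Kogut and Leugering [16] on the control of damage by boundary tractions. They admit *substantial* damage fields, for which $\zeta^{-1}$ is integrable but unbounded. They have to assume that admissible states exist, and they remark that one control may have infinitely many states. The reason they suggest is the Lavrentiev phenomenon in the degenerate system (1). A defect of that kind could be removed by a suitable choice of function space for the displacement.

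We show that the evolution has a non-uniqueness which no such choice removes. Let $\Omega$ be the unit ball of $\mathbb R^N$, and assume that

$$N\in\{2,3\},\quad\mu>0,\quad\text{and either }\ k=1,\ \lambda\ge0\quad\text{or}\quad k=2,\ \lambda>2\mu. \tag{4}$$

Thus Poisson's ratio is nonnegative in the first case and exceeds $1/3$ in the second. In Theorem 1 we obtain a constant $p$, a smooth positive initial field, a time $t_0>0$, and a continuum of solutions on a short time interval which coincide up to $t_0$ and are pairwise different afterwards. All of them satisfy

$$\zeta(t,x)\asymp\big(|x|^2+|t-t_0|\big)^{a/2}$$

with an explicit exponent $a\in(1/2,2)$. So the damage is complete at a single point of space-time. At every time $t\ne t_0$ the solutions are smooth and (1) is uniformly elliptic. The energy equality holds throughout. We know of no earlier example of non-uniqueness from smooth nondegenerate data for these models.

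The result has definite limits. The data are produced by the construction, and we do not claim that they are generic. The boundary has no clamped part, unlike in [16]. The centre regains stiffness by diffusion after $t_0$, which is allowed in [16] but not in irreversible models.

The proof starts from a singular equilibrium $\zeta=|x|^a$, around which the regular equilibria spiral. Near it we find backward and forward self-similar solutions with the same trace at the singular time (Section 3). A degree argument shows that the forward one can be chosen linearly unstable (Section 4). We then solve the linearized problem across the singular time (Section 5) and transfer the construction to the ball (Section 6).

Several of these ideas come from other parabolic problems. The spiral goes back to Joseph and Lundgren [15]. Backward and forward profiles are joined in [10, 3], and multiple continuations after blow-up of the semilinear heat equation are found in [8]. Non-uniqueness through forward profiles is studied in [11], and through their instability by Jia and Šverák [14] and in [12]. Forward profiles of the harmonic map flow are transferred to a ball in [19]. In our problem the elimination of $\mathbf u$ leaves a nonlocal equation, for which we have neither a comparison principle nor Sturm theory. We use instead a first integral (Lemma 3), an exact formula for the change of the elastic field (Lemma 2), and the index computation of Proposition 1.

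## 2 Notation and Preliminaries

Throughout, $\Omega$ is the unit ball, (4) holds, and $g\in C^\infty(\mathbb R)$. A diffusion constant in (2) can be reduced to $1$ by rescaling $t$, $A$ and $g$. We identify radial functions with functions of $r=|x|$ and write $\langle y\rangle=(1+|y|^2)^{1/2}$. The relation $f_1\asymp f_2$ means that $f_1/f_2$ lies between two positive constants. Displacements are normalized to be orthogonal to rigid motions.

**Definition 1.** A pair $(\zeta,\mathbf u)$ is a solution of (1)–(3) on $[0,t_1]$ if

$$\zeta\in C([0,t_1]\times\overline\Omega)\cap H^1(0,t_1;L^2(\Omega))\cap L^2(0,t_1;H^2(\Omega)),\qquad\mathbf u\in L^2(0,t_1;H^1(\Omega)^N),$$

$0\le\zeta\le1$, $\zeta=1$ on $\Gamma$, equation (2) holds almost everywhere, and for almost every $t$

$$\int_\Omega\zeta^kA\mathbf e(\mathbf u)\cdot\mathbf e(\boldsymbol\varphi)\,dx=p\int_\Gamma\boldsymbol\varphi\cdot\mathbf n\,d\mathscr H^{N-1}\qquad\forall\,\boldsymbol\varphi\in H^1(\Omega)^N.$$

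With $G'=g$, the total energy is

$$\mathscr E(t)=\int_\Omega\Big[\tfrac12\zeta^kA\mathbf e(\mathbf u)\cdot\mathbf e(\mathbf u)+\tfrac12|\nabla\zeta|^2-G(\zeta)\Big]dx-p\int_\Gamma\mathbf u\cdot\mathbf n\,d\mathscr H^{N-1}. \tag{5}$$

We set

$$\alpha=\frac{2\mu+N\lambda}{2\mu+\lambda}\ge1,\qquad\beta=\frac{2\mu(N-1)}{2\mu+\lambda}>0,$$

so that $\alpha+\beta=N$. For $m>0$ we define

$$h(m)=(1-m)\Big(\alpha+\frac\beta m\Big),\qquad b(m)=\alpha m+\frac\beta m,\qquad\vartheta(m)=\frac{\alpha m}{b(m)}. \tag{6}$$

Then $b\ge b_0:=2\sqrt{\alpha\beta}$, and

$$mh'(m)=-b(m),\qquad 2+2\alpha(m-1)=b(m)-h(m)+2-N. \tag{7}$$

Let $\zeta$ be radial and let $\mathbf u=c_0v(t,r)\,x$, where $c_0^2=2/(k(2\mu+N\lambda))$. Put $q=\zeta^k(v+rv_r/\alpha)$. The radial stress equals $c_0(2\mu+N\lambda)q$, and it exceeds the hoop stress by $2\mu c_0\zeta^krv_r$. Moreover,

$$A\mathbf e(\mathbf u)\cdot\mathbf e(\mathbf u)=\tfrac2k\big(\alpha q^2\zeta^{-2k}+\beta v^2\big).$$

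Hence, for positive $\zeta,v,q$, equations (1)–(2) become

$$rv_r=\alpha(m-1)v,\qquad rq_r=\beta\Big(\frac1m-1\Big)q,\qquad m=\frac q{\zeta^kv}, \tag{8}$$

$$\zeta_t-\Delta\zeta=g(\zeta)-D,\qquad D=\zeta^{k-1}v^2\,m\,b(m). \tag{9}$$

The traction is $p=c_0(2\mu+N\lambda)q(t,1)$. If $\zeta$, $v$ and $m$ are bounded at a given time, then $\mathbf u$ is Lipschitz and (1) holds weakly across the origin.

**Lemma 1.** *The function $f=kb-2h-k(N-2)$ is strictly increasing and has a zero $m_*\in(0,1)$. Put*

$$a=\frac{h(m_*)}k,\quad\gamma=a+\frac{N-2}2,\quad Q=a(a+N-2),\quad\theta=\vartheta(m_*),\quad\varkappa=2k\theta+1-k.$$

*Then $1/2<a<2$, and*

$$b(m_*)=2\gamma,\qquad2+2\alpha(m_*-1)=(2-k)a,\qquad\omega^2:=\varkappa Q-\tfrac14(N-2)^2>0. \tag{10}$$

*Proof.* Up to an additive constant, $f(m)=(k+2)\alpha m-(2-k)\beta/m$. Also $f(1)=2k$. If $k=1$, then $f(0+)=-\infty$. If $k=2$, then $f(m)=4(\alpha m-\alpha+1)$ and $\alpha>1$. So $m_*$ exists. The first two relations in (10) follow from $f(m_*)=0$ and (7).

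Let $k=1$. These relations give $\alpha m_*=\alpha-1+a/2$ and $\beta/m_*=\beta-1+3a/2$. Since $m_*<1$, we get $2/3<a<2$. As $\varkappa=2\theta>0$, the case $N=2$ is settled. For $N=3$ we have $\theta\ge a/(4a+2)>1/7$ and $Q>10/9$, so $\varkappa Q>20/63>1/4$.

Let $k=2$. Then $\alpha m_*=\alpha-1$, and

$$a=\frac{N-1}{2(\alpha-1)}=\frac12+\frac\mu\lambda\in\Big(\frac12,1\Big),\qquad\theta=\frac{N-1}{2a(2a+N-2)}>\frac{N-1}{2N}.$$

Thus $\varkappa=4\theta-1>0$ for $N=2$. For $N=3$ we have $\varkappa>1/3$ and $Q>3/4$. ∎

*Remark 1.* Let $X_*=Q/(2\gamma m_*)$. For $g=0$, the functions $\zeta=r^a$, $m=m_*$, $v=X_*^{1/2}r^{(2-k)a/2-1}$ form a stationary solution of (8)–(9). For example, $k=1$, $N=3$, $\lambda=0$ gives

$$\zeta=|x|^{4/3},\qquad\mathbf u=\Big(\frac{14}{11\mu}\Big)^{1/2}|x|^{-1/3}x .$$

The next lemma describes how the elastic field reacts to a change of the damage field.

**Lemma 2.** *Let $(\bar\zeta,\bar v,\bar q)$ be a positive $C^1$ solution of (8), with associated functions $\bar m$ and $\bar D$. Write $b=b(\bar m)$ and $\vartheta=\vartheta(\bar m)$. Let*

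$$\zeta=\bar\zeta e^\varphi,\qquad v=\bar ve^{\Lambda-\vartheta\ell},\qquad q=\bar qe^{\Lambda+(1-\vartheta)\ell},\qquad d=\ell-k\varphi.$$

*Then $(\zeta,v,q)$ solves (8) if and only if*

$$r\ell_r=b\big(k\varphi+\mathcal N(d)-\ell\big),\qquad\mathcal N(d)=(1-\vartheta)(e^{-d}-1+d)-\vartheta(e^d-1-d), \tag{11}$$

$$\Lambda_r=\vartheta_r\ell+\frac{4\alpha\beta}{br}\sinh^2\frac d2 . \tag{12}$$

*Moreover,*

$$\log\frac D{\bar D}=2\Lambda-(2k\vartheta+1-k)\varphi+\Big[\log\big(1+\vartheta(e^{2d}-1)\big)-2\vartheta d\Big]. \tag{13}$$

*Proof.* We have $m=\bar me^d$, so (8) is equivalent to

$$r\partial_r\log(v/\bar v)=b\vartheta(e^d-1),\qquad r\partial_r\log(q/\bar q)=b(1-\vartheta)(e^{-d}-1).$$

The difference of these equations is (11). Their combination with weights $1-\vartheta$ and $\vartheta$ is (12), because $b\vartheta(1-\vartheta)=\alpha\beta/b$. Finally, $D/\bar D=e^{(k-1)\varphi}(v/\bar v)^2(\vartheta e^{2d}+1-\vartheta)$, which is (13). ∎

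For a continuous coefficient $b=b(r)\ge b_0$, let $S\varphi$ be the unique solution of $r\ell_r=b(\varphi-\ell)$ which is bounded near $0$. It is an average:

$$S\varphi(r)=\int_0^r\varphi\,d\pi_r,\qquad\pi_r\big((0,s)\big)=\exp\Big(-\int_s^rb(s')\frac{ds'}{s'}\Big)\le\Big(\frac sr\Big)^{b_0}. \tag{14}$$

In particular, $S\varphi(0)=\varphi(0)$. For two coefficients $b_1,b_2$, subtraction of the equations gives

$$S_1\varphi_1-S_2\varphi_2=S_1\big[\varphi_1-\varphi_2+(1-b_2/b_1)(\varphi_2-S_2\varphi_2)\big]. \tag{15}$$

## 3 Self-Similar Damage Profiles

In Sections 3–5 we take $g=0$ and work in $\mathbb R^N$. For $\pm t>0$ we look for solutions of the form

$$\zeta=|t|^{a/2}Z(y),\qquad v=|t|^{(2-k)a/4-1/2}V(y),\qquad m=m(y),\qquad y=r/\sqrt{|t|}. \tag{16}$$

The upper sign always refers to $t>0$. Put $X=y^2Z^{k-2}V^2$ and $P=yZ'/Z$, and let a dot denote the derivative in $\tau=\log y$. Then (8)–(9) become

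$$\begin{aligned}\dot X&=X\big(2+2\alpha(m-1)-(2-k)P\big),\\ \dot m&=m\big(h(m)-kP\big),\\ \dot P&=Xm\,b(m)-P(P+N-2)\mp\tfrac12y^2(P-a).\end{aligned} \tag{17}$$

Conversely, a solution of (17) with $X,m>0$ determines $Z$ up to a positive factor, and then $V$.

By (10), $(X_*,m_*,a)$ is a constant solution. We use the coordinates

$$w_3=\log(m/m_*),\qquad w_2=P-a,\qquad w_1=\log(X/X_*)+2\theta w_3 .$$

By (7), (10) and $\alpha m_*=2\gamma\theta$, the system takes the form

$$\begin{aligned}\dot w_1&=-(1+\varkappa)w_2+n_1(w_3),\\ \dot w_2&=Qw_1-(2\gamma\pm\tfrac12y^2)w_2+n_2(w),\\ \dot w_3&=-kw_2-2\gamma w_3+n_3(w_3),\end{aligned} \tag{18}$$

where the $n_i$ are analytic, independent of $y$, and vanish to second order at $0$. The linearized equations for $\hat w=(w_1,w_2)$ do not contain $w_3$. Without the term $y^2/2$, their matrix is

$$M=\begin{pmatrix}0&-(1+\varkappa)\\Q&-2\gamma\end{pmatrix}.$$

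Its eigenvalues $-\gamma\pm i\omega$ are not real, by Lemma 1.

**Definition 2.** A *profile with load parameter* $\xi$ is a triple $(Z,V,m)$ of smooth positive radial functions on $\mathbb R^N$ which solves (17) and satisfies, as $y\to\infty$,

$$w_1=\xi+O(y^{-2}),\qquad w_2=O(y^{-2}),\qquad w_3=O(y^{-1}),\qquad y^{-a}Z\to1. \tag{19}$$

It is called *expanding* for the upper sign and *shrinking* for the lower sign.

The last condition in (19) only fixes the free factor in $Z$.

We first construct the solutions that are regular at the origin. Put $s=y/\varepsilon$, $X=s^2\tilde X$ and $e=\pm\varepsilon^2$. For $U=(\tilde X-1,m-1,P)$, the system (17) reads

$$sU'=J_0U+F_0(s^2,U,e),\qquad F_0=O(|s|^2+|U|^2).$$

Here $F_0$ is a polynomial, and $J_0$ is triangular with diagonal $0,-N,2-N$. The equation $U(s)=\int_0^s(s/s')^{J_0}F_0\,ds'/s'$ is solved near $s=0$ by contraction, among functions of size $O(|s|^2)$ that are holomorphic in $(s^2,e)$.

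We denote the resulting solution of (18) by $w^\pm_\varepsilon(y)$, and the solution for $e=0$ by $w^0(s)$. The functions $Z,V,m$ belonging to $w_\varepsilon^\pm$ are smooth and positive near the origin. With $D=Z^{k-1}V^2mb(m)$, they satisfy $D(0)/Z(0)=N\varepsilon^{-2}$.

**Lemma 3.** *The solution $w^0$ exists for all $s>0$ and tends to $0$ as $s\to\infty$. Moreover, $|w_3^0|\le C|\hat w^0|$ for large $s$, and $s^{-M}\hat w^0(s)\to\mathbf c$ for some $\mathbf c\in\mathbb R^2\setminus\{0\}$.*

*Proof.* The solution satisfies (17) without the last term. Near $0$ we have $P=s^2+O(s^4)$ and $m=1-\frac k{N+2}s^2+O(s^4)$. The region $X>0$, $P>0$, $0<m<1$ is forward invariant.

Put $\tilde h=h+\frac k2(N-2)$, which is positive on $(0,1)$, and

$$J=\tfrac k2P(P+N-2)-Xm\,\tilde h(m).$$

By (7), the $\tau$-derivatives of $Xm$ and $\tilde h(m)$ are $Xm(b-2P-N+2)$ and $-b(h-kP)$. It follows that $\dot J=-(2P+N-2)J$. So $s^{N-2}Z^2J$ is constant, and letting $s\to0$ gives $J=0$. Eliminating $X$, we obtain

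$$\dot P=P(P+N-2)\frac{f(m)}{2\tilde h(m)},\qquad\dot m=m(h(m)-kP).$$

Consider the function

$$L=\int_a^P\frac{k(z-a)}{z(z+N-2)}\,dz+\int_{m_*}^m\frac{f(z)}{2z\tilde h(z)}\,dz.$$

Both terms are nonnegative, and

$$\dot L=\frac{f(m)}{2\tilde h(m)}\big(h(m)-h(m_*)\big)\le0,$$

with equality only at $m=m_*$. The first term of $L$ tends to infinity as $P\to0$ and as $P\to\infty$. Hence, forward in $\tau$, $P$ stays in a compact subset of $(0,\infty)$. The equation for $m$ then keeps $m$ in a compact subset of $(0,1)$. So the solution is global, and LaSalle's principle gives $(m,P)\to(m_*,a)$. From $J=0$ we get $X\to X_*$. The convergence is exponential in $\tau$, because the equilibrium is linearly stable.

The invariant surface $J=0$ is smooth at the equilibrium, since $\partial_XJ\ne0$. Its tangent plane is invariant under the linearized system. The only such plane is the one belonging to the eigenvalues $-\gamma\pm i\omega$, and it does not contain the real eigendirection, which is the $w_3$-axis. Hence $|w^0_3|\le C|\hat w^0|$ for large $s$. In particular $\hat w^0\neq0$ there, since the orbit is not constant.

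The vector $\mathbf c(s)=s^{-M}\hat w^0(s)$ therefore satisfies $|\dot{\mathbf c}|\le C|\hat w^0|\,|\mathbf c|$. Since $|\hat w^0|$ is integrable in $\tau$, it has a nonzero limit. ∎

**Lemma 4.** *There are $y_1\ge1$ and smooth functions $\Xi_\pm$ near $0\in\mathbb R^3$, with $\Xi_\pm(0)=0$, whose differentials at $0$ are nonzero and depend only on $\hat w$, such that the following holds.*

*(i) For the upper sign, every solution of (18) with small $w(y_1)$ satisfies the first three conditions in (19), with $\xi=\Xi_+(w(y_1))$. It depends smoothly on $w(y_1)$ in the norm $\sup_{y\ge y_1}(|w_1|+y^2|w_2|+y|w_3|)$.*

*(ii) For the lower sign, every solution with small $w(y_1)$ and $\Xi_-(w(y_1))=0$ satisfies these three conditions, with $|\xi|\le C|w(y_1)|$.*

*Proof.* Let $\Theta_\pm=y^{2\gamma}e^{\pm y^2/4}$. In the Banach space of continuous functions with the stated norm, consider the equations

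$$w_1(y)=\xi+\int_y^\infty\big((1+\varkappa)w_2-n_1\big)\frac{ds}s,$$

$$w_3(y)=\Big(\frac{y_1}y\Big)^{2\gamma}c_3+\int_{y_1}^y\Big(\frac sy\Big)^{2\gamma}(n_3-kw_2)\frac{ds}s,$$

together with, according to the sign,

$$\Theta_+w_2=\Theta_+(y_1)c_2+\int_{y_1}^y\Theta_+\,(Qw_1+n_2)\frac{ds}s\qquad\text{or}\qquad\Theta_-w_2=-\int_y^\infty\Theta_-\,(Qw_1+n_2)\frac{ds}s .$$

The integrals of $\Theta_\pm(s)/s$ over the indicated ranges are at most $Cy^{-2}\Theta_\pm(y)$, with $C$ independent of $y_1\ge1$. Also $2\gamma>1$. So the equations form a smooth fixed point problem in this space.

In its linear part, the composition $w_1\mapsto w_2\mapsto w_1$ has norm at most $Cy_1^{-2}$, and $w_3$ does not act on $\hat w$. Fix $y_1$ so that this norm is at most $1/3$. The implicit function theorem gives a solution depending smoothly on the small parameters $(\xi,c_2,c_3)$, respectively $(\xi,c_3)$. At the origin of parameter space, $\partial_\xi w_1(y_1)\ge1/2$ and $\partial_{c_3}\hat w=0$.

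For the upper sign, the map $(\xi,c_2,c_3)\mapsto w(y_1)=(w_1(y_1),c_2,c_3)$ is thus a local diffeomorphism. Let $\Xi_+$ be the first component of its inverse. For the lower sign, the values $w(y_1)$ fill a graph $w_2=\Pi(w_1,w_3)$ with $\partial_{w_3}\Pi(0)=0$. Let $\Xi_-=w_2-\Pi$. ∎

**Lemma 5.** *For small $\varepsilon$, the solution $w_\varepsilon^\pm$ exists on $(0,y_1]$, and $w^\pm_\varepsilon(y_1)=O(\varepsilon^\gamma)$. There are $A_\pm>0$ and $\phi_\pm\in\mathbb R$ such that*

$$\Xi_\pm\big(w_\varepsilon^\pm(y_1)\big)=A_\pm\varepsilon^\gamma\cos(\omega\log\varepsilon+\phi_\pm)+o(\varepsilon^\gamma). \tag{20}$$

*The remainder is still $o(\varepsilon^\gamma)$ after application of $\varepsilon\partial_\varepsilon$.*

*Proof.* Let $\tau_1=\log y_1$. The linear part of (18) is a constant matrix with simple eigenvalues $-\gamma\pm i\omega$ and $-2\gamma$, plus a term that is integrable on $(-\infty,\tau_1]$. So its propagator from $\tau'$ to $\tau$ is $O(e^{-\gamma(\tau-\tau')})$ for $\tau'\le\tau\le\tau_1$. Since $e^{\gamma\tau}e^{\tau M}$ and its inverse are bounded on $\mathbb R$, the linear system for $\hat w$ has a fundamental matrix with $\Psi(\tau)=(I+o(1))e^{\tau M}$ as $\tau\to-\infty$.

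Write $w=w^\pm_\varepsilon$ and $z=\varepsilon\partial_\varepsilon w$, the derivative being taken at fixed $y$. By smooth dependence on $e$, for each fixed $R$,

$$w(R\varepsilon)\to w^0(R),\qquad z(R\varepsilon)\to-\dot w^0(R)\qquad(\varepsilon\to0).$$

Fix $R_0$ so large that $w^0(R_0)$ is small. Variation of constants, with a continuity argument for $w$ and Gronwall's lemma for $z$, gives

$$|w(y)|+|z(y)|\le C(\varepsilon/y)^\gamma\qquad(R_0\varepsilon\le y\le y_1).$$

The terms coming from the $n_i$ in the equations for $w$ and $z$ are therefore $O((\varepsilon/y)^{2\gamma})$. Hence the $\tau$-derivatives of $\varepsilon^M\Psi^{-1}\hat w$ and $\varepsilon^M\Psi^{-1}\hat z$ are $O((\varepsilon/y)^\gamma)$. For $R\ge R_0$, these two vectors thus change by at most $CR^{-\gamma}$ between $y=R\varepsilon$ and $y=y_1$.

At $y=R\varepsilon$ they converge to $R^{-M}\hat w^0(R)$ and $-R^{-M}\dot{\hat w}{}^0(R)$. By Lemma 3, these limits tend to $\mathbf c$ and $-M\mathbf c$ as $R\to\infty$. Consequently,

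$$\hat w(y_1)=\Psi(\tau_1)\varepsilon^{-M}(\mathbf c+o(1)),\qquad\hat z(y_1)=\Psi(\tau_1)\varepsilon^{-M}(-M\mathbf c+o(1)).$$

Since $M$ has no real eigenvector, a nonzero linear form applied to $\varepsilon^{-M}\mathbf c$ equals $A\varepsilon^\gamma\cos(\omega\log\varepsilon+\phi)$ with $A>0$. Lemma 4 now gives both assertions about (20). ∎

Lemmas 4 and 5 and the intermediate value theorem give the following result.

**Corollary 1.** *There is a sequence of shrinking profiles whose load parameters tend to $0$. There is $\varepsilon_0>0$ such that every $\varepsilon\in(0,\varepsilon_0)$ gives an expanding profile. Its load parameter $\xi(\varepsilon)$ is smooth, and has zeros with $\xi'>0$ as well as zeros with $\xi'<0$.*

## 4 Instability of Expanding Profiles

Fix a profile, and regard $b$, $\vartheta$ and $D$ as functions of $y$. By (18)–(19),

$$Z\asymp\langle y\rangle^a,\qquad D\asymp\langle y\rangle^{a-2},\qquad|\vartheta'(y)|\le C\langle y\rangle^{-2}. \tag{21}$$

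Let $Y_c$ be the space of continuous radial functions on $\mathbb R^N$ with finite norm $\|\Phi\|_c=\sup\langle y\rangle^{-c}|\Phi|$. Define

$$K\Phi=D\Big[(2k\vartheta+1-k)\varphi+2k\int_y^\infty\vartheta'\,S\varphi\,ds\Big],\qquad\varphi=\Phi/Z. \tag{22}$$

By (14) and (21), for $0\le c<a+1$,

$$|K\Phi|\le C\|\Phi\|_c\,\langle y\rangle^{\max(a,c)-2}. \tag{23}$$

Linearizing (11)–(13), we see that a variation $\Phi$ of $Z$ produces the variation $\kappa D-K\Phi$ of $D$. The constant $\kappa$ comes from the integration of (12).

In the variables $\eta=|t|^{a/2}\Phi(s,x/\sqrt{|t|})$, $s=\pm\log|t|$, the heat flow becomes the semigroup

$$E_\pm(s)\Phi(y)=e^{\mp as/2}\big(e^{|e^{\pm s}-1|\Delta}\Phi\big)(e^{\pm s/2}y). \tag{24}$$

Integrals of such expressions in $s$ are understood pointwise.

**Proposition 1.** *There are a shrinking and an expanding profile with the same load parameter such that, for the expanding one, the equation*

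$$\Big(\nu+\frac a2\Big)\Phi-\frac12y\Phi'-\Delta\Phi=K\Phi \tag{25}$$

*has a solution $\Phi\in Y_0\setminus\{0\}$ for some $\nu>0$.*

*Proof.* We use the Leray–Schauder index $\operatorname{ind}\in\{\pm1\}$ of invertible compact perturbations of the identity [7]. It is multiplicative and locally constant, and in finite dimensions it is the sign of the determinant.

For $\nu\ge0$, put $R_\nu=\int_0^\infty e^{-\nu s}E_+(s)\,ds$ on $Y_0$. By Duhamel's formula for $t^{a/2+\nu}\Phi(x/\sqrt t)$, this operator inverts the left-hand side of (25) on bounded functions. It is norm continuous in $\nu$, and $\|R_\nu\|\le(\nu+a/2)^{-1}$. It maps the set of functions bounded by $\langle y\rangle^{a-2}$ to a uniformly Lipschitz set that decays uniformly at infinity. So $R_\nu K$ is compact.

Consider the expanding profiles of Corollary 1. By Lemma 4 and (15), $K\in\mathcal L(Y_0)$ and $D\in Y_0$ depend continuously on $\varepsilon$. On $Y_0\times\mathbb R$ define

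$$\mathcal M_\varepsilon(\Phi,\kappa)=\Big(\Phi-R_0(K\Phi-\kappa D),\ \ \kappa-\frac{K\Phi(0)}{D(0)}-\frac{\Phi(0)}{Z(0)}\Big).$$

This is a compact perturbation of the identity. We claim that it is injective.

If the first component vanishes, then

$$\Delta\Phi+\tfrac12(y\Phi'-a\Phi)=\kappa D-K\Phi. \tag{26}$$

Since $S1=1$, we have $KZ=\varkappa D$. So the unbounded pair $(Z,1+\varkappa)$ also solves (26), and it annihilates the second component. Take an element of the kernel and subtract a multiple of this pair so that $\Phi(0)=0$. The right-hand side of (26) then vanishes at $0$, and therefore equals

$$D\Big[-(2k\vartheta+1-k)\varphi+2k\int_0^y\vartheta'\,S\varphi\,ds\Big].$$

On bounded intervals this is at most $C\sup_{[0,y]}|\Phi|$ in absolute value. Integration of (26) from the origin and Gronwall's lemma give $\Phi=0$, and then $\kappa=0$. Thus the original element is a multiple of $(Z,1+\varkappa)$. Being bounded, it is zero.

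Hence $\mathcal M_\varepsilon$ is invertible, and its index $\iota$ is the same for all $\varepsilon\in(0,\varepsilon_0)$.

Now differentiate the family of profiles. Since $\log(y^{-a}Z)=-\int_y^\infty w_2\,ds/s$, Lemma 4 shows that $\Phi_\varepsilon=\varepsilon\partial_\varepsilon Z$ is $O(y^{a-2})$ at infinity. So $\Phi_\varepsilon\in Y_0$. It solves (26) with

$$\kappa=\lim_{y\to\infty}\varepsilon\partial_\varepsilon\log D=\varepsilon\xi'(\varepsilon).$$

The second component of $\mathcal M_\varepsilon$ is the variation of $\log(D(0)/Z(0))=\log(N\varepsilon^{-2})$. Therefore

$$\mathcal M_\varepsilon\big(\Phi_\varepsilon,\varepsilon\xi'(\varepsilon)\big)=(0,-2).$$

Let $\mathcal M'_\varepsilon$ be obtained from $\mathcal M_\varepsilon$ by replacing the second component with $\kappa$. Then $\mathcal M'_\varepsilon\mathcal M_\varepsilon^{-1}$ is block triangular, with diagonal blocks $I$ and $-\varepsilon\xi'(\varepsilon)/2$. The operator $\mathcal M_\varepsilon'$ is also block triangular, with diagonal blocks $I-R_0K$ and $1$. So whenever $\xi'(\varepsilon)\ne0$, the operator $I-R_0K$ is invertible and

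$$\operatorname{ind}(I-R_0K)=-\iota\operatorname{sign}\xi'(\varepsilon).$$

By Corollary 1, there is a simple zero of $\xi$ near which this index is $-1$. Near that zero, $\xi$ takes all sufficiently small values, including the load parameter of some shrinking profile. Choose $\varepsilon$ accordingly. For large $\nu$ we have $\operatorname{ind}(I-R_\nu K)=1$. Hence $I-R_\nu K$ has a nontrivial kernel for some $\nu>0$. ∎

## 5 The Linearized Problem across the Singular Time

Fix the two profiles and the number $\nu$ of Proposition 1. Denote the eigenfunction by $\Phi_*$, normalized by $\sup|\Phi_*|=1$.

Define $(\bar\zeta,\bar v,\bar m)$ by (16), using the shrinking profile for $t<0$ and the expanding one for $t>0$. The load parameters agree, so the two parts have the same limit at $t=0$ for $r>0$:

$$\bar\zeta=r^a,\qquad\bar m=m_*,\qquad\bar v=(X_*e^\xi)^{1/2}r^{(2-k)a/2-1}.$$

Thus (8) holds at all times, and $\bar\zeta_t-\Delta\bar\zeta=-\bar D$ in the sense of distributions on $\mathbb R\times\mathbb R^N$.

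From now on $b=b(\bar m)$, $\vartheta=\vartheta(\bar m)$, the operator $S$ acts in $r$ at each fixed time, and $\rho=(r^2+|t|)^{1/2}$. By (19) and (21),

$$\begin{gathered}\bar\zeta\asymp\rho^a,\qquad\bar D+|\bar\zeta_t|\le C\rho^{a-2},\qquad|\vartheta_r|\le C|t|^{1/2}\rho^{-2},\\ |\log\bar q(t,1)-\log\bar q(0,1)|\le C|t|^{1/2}\quad(|t|\le1).\end{gathered} \tag{27}$$

In the original variables, (22) becomes

$$\mathcal K\eta=\bar D\Big[(2k\vartheta+1-k)\varphi+2k\int_r^\infty\vartheta_r\,S\varphi\,ds\Big],\qquad\varphi=\eta/\bar\zeta. \tag{28}$$

We consider exponents $\delta>0$ with

$$\delta\le\tfrac14,\qquad\delta\le2\nu,\qquad\delta<b_0,\qquad a+2\delta\le2. \tag{29}$$

From (14) and (27) we obtain

$$|\eta|\le\rho^{a+\delta}\quad\Longrightarrow\quad|\mathcal K\eta|\le C\rho^{a+\delta-2}\le C|t|^{(a+\delta)/2-1}. \tag{30}$$

Let $\mathscr Y$ be the space of measurable functions on $\mathbb R\times\mathbb R^N$, radial in $x$, with finite norm

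$$\|F\|_{\mathscr Y}=\operatorname{ess\,sup}|t|^{1-(a+\delta)/2}|F|.$$

**Proposition 2.** *For every sufficiently small $\delta>0$ there is a linear operator $\mathcal R$ on $\mathscr Y$ such that $\eta=\mathcal RF$ is continuous and radial, and*

$$\eta_t-\Delta\eta=\mathcal K\eta+F\ \text{ in }\mathbb R\times\mathbb R^N,\qquad|\eta|\le C\|F\|_{\mathscr Y}\,\rho^{a+\delta}. \tag{31}$$

*The restriction of $\mathcal RF$ to $t\le0$ depends only on the restriction of $F$ to $t<0$.*

*Proof.* We first treat the two half-spaces separately. For $t>0$ take $c=0$. For $t<0$ fix $c\in(a,\min(2,a+1))$.

By (23), $K$ is bounded on $Y_c$. In similarity variables, the homogeneous equation therefore defines a semigroup on $Y_c$ through

$$U(s)=E_\pm(s)+\int_0^sE_\pm(s-s')KU(s')\,ds'.$$

For fixed $s$, the integral term maps the unit ball into a bounded, uniformly Lipschitz set of functions that decay uniformly at infinity. So it is compact.

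We have $\|E_+(s)\|\le e^{-as/2}$. For the other sign,

$$|E_-(s)\Phi(y)|\le Ce^{as/2}\langle e^{-s/2}y\rangle^c\|\Phi\|_c .$$

For $|y|\ge e^{s/2}$ this is at most $Ce^{-(c-a)s/2}\langle y\rangle^c\|\Phi\|_c$, while $E_-(s)$ followed by a compactly supported cut-off is compact. So in both cases $U(1)$ has essential spectral radius less than $1$. Its spectrum outside some disc of radius less than $1$ is finite. Hence, for all small $\delta>0$, the circle of radius $e^{\pm\delta/2}$ does not meet the spectrum.

Let $\|F\|_{\mathscr Y}\le1$. In similarity variables the source is bounded by $e^{\pm\delta s/2}$. At integer times the equation reads

$$\Phi_{j+1}=U(1)\Phi_j+G_j,\qquad\|G_j\|_c\le Ce^{\pm\delta j/2},\qquad j\in\mathbb Z.$$

Split $Y_c$ by the spectral projections for the inside and the outside of the circle. Sum the first component from $-\infty$ and the second from $+\infty$. This gives a solution, linear in $F$, with $\|\Phi(s)\|_c\le Ce^{\pm\delta s/2}$ for all $s\in\mathbb R$. By (23) and $c<2$, the corresponding function $\eta$ satisfies

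$$|\eta|\le C|t|^{(a+\delta)/2}\big\langle x/\sqrt{|t|}\big\rangle^c,\qquad|\eta_t-\Delta\eta|\le C|t|^{(a+\delta)/2-1}.$$

For $t<0$ we take this function as $\mathcal RF$. The bound in (31) is immediate when $|x|^2\le|t|$. When $|t|<|x|^2$, it follows from Duhamel's formula for the heat equation started at time $-|x|^2$: both terms are $O(|x|^{a+\delta})$. Since the bound on the source is integrable up to $t=0$, Duhamel's formula also extends $\eta$ continuously to $t=0$.

For $t>0$ put $\eta_0=e^{t\Delta}\eta(0,\cdot)$. Then $|\eta_0|\le C\rho^{a+\delta}$, so (30) applies to it. The construction above for $t>0$, with source $F+\mathcal K\eta_0$, gives a function $\eta_1$ with $|\eta_1|\le Ct^{(a+\delta)/2}$. We set $\mathcal RF=\eta_0+\eta_1$ for $t>0$. The result is continuous at $t=0$, so the equation holds across this time. ∎

We fix such a $\delta$ satisfying (29). Let $0<T\le1$. **All constants in the estimates below are independent of $T$.**

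Let $\mathscr C$ be the Banach algebra of continuous functions on $[-T,T]\times[0,1]$ with finite norm $\sup\rho^{-\delta}|\varphi|$. Let $\mathscr X\subset\mathscr C$ consist of the functions for which

$$|\varphi|\le C\rho^\delta,\qquad|\varphi(t,r)-\varphi(t,0)|\le Cr^\delta,\qquad|\varphi(t,r)-\varphi(0,r)|\le C|t|^\delta\rho^{-\delta}. \tag{32}$$

Its norm is the least such $C$. It is again a Banach algebra, up to a constant in the product inequality.

**Lemma 6.** *(i) Multiplication by $b$, $1/b$ or $\vartheta$, and the operator $S$, are bounded on $\mathscr X$.*

*(ii) Let $\eta$ be continuous and radial on $(-\infty,T]\times\mathbb R^N$, with $|\eta|\le\rho^{a+\delta}$ and $|\eta_t-\Delta\eta|\le|t|^{(a+\delta)/2-1}$. Then*

$$\|\eta/\bar\zeta\|_{\mathscr X}+\|\eta(\cdot,1)\|_{C^{1/4}[-T,T]}\le C.$$

*Proof.* (i) Let $B$ be one of the three multipliers and let $y=r/\sqrt{|t|}$. By the smoothness of the profiles and (19),

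$$|B(t,r)-B(t,0)|\le C\min(1,y),\qquad|B(t,r)-B(0,r)|\le C\min(1,1/y).$$

The assertion on multipliers follows from the inequalities

$$\min(1,y)|t|^{\delta/2}\le r^\delta,\qquad\min(1,1/y)r^\delta\le C|t|^\delta\rho^{-\delta}.$$

The first two bounds in (32) pass to $S\varphi$, because $S$ is an average. By (15), the difference $S\varphi(t,\cdot)-S\varphi(0,\cdot)$ is the $\pi_r$-average of a function bounded by $C\|\varphi\|_{\mathscr X}|t|^\delta\rho^{-\delta}$. We have $\rho(t,s)\ge(s/r)\rho(t,r)$ for $s\le r$, and (14) gives $\int(r/s)^\delta d\pi_r(s)\le b_0/(b_0-\delta)$. This proves the third bound.

(ii) Take $0<R\le1$ and two points of the set $\{|t|\le R^2,\ t\le T,\ |x|\le R\}$. Put $l=|x-x'|+|t-t'|^{1/2}$. We claim that

$$|\eta(t,x)-\eta(t',x')|\le CR^{a+\delta}(l/R)^{1/2}. \tag{33}$$

By scaling we may take $R=1$, and we may assume $t'\le t$. Apply Duhamel's formula from time $-2$. The free term is Lipschitz on the set in question. The source is bounded by $C|s|^{-3/4}$, since $a>1/2$. The two heat kernels differ in $L^1(\mathbb R^N)$ by at most $C\min(1,l|t-s|^{-1/2})$. By the rearrangement inequality, the source thus contributes at most

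$$C\int_{\mathbb R}|s|^{-3/4}\min(1,l|s|^{-1/2})\,ds\le Cl^{1/2}.$$

This proves (33), and with it the bound on $\eta(\cdot,1)$.

Put $\varphi=\eta/\bar\zeta$, so that $|\varphi|\le C\rho^\delta$. For $y\le1$, (33) and $\bar\zeta(t,r)/\bar\zeta(t,0)=1+O(y)$ give

$$|\varphi(t,r)-\varphi(t,0)|\le C|t|^{\delta/2}y^{1/2}\le Cr^\delta.$$

For $y\ge1$, (33) and $\bar\zeta(t,r)/\bar\zeta(0,r)=1+O(1/y)$ give

$$|\varphi(t,r)-\varphi(0,r)|\le Cr^\delta y^{-1/2}\le C|t|^\delta\rho^{-\delta}.$$

In the remaining ranges, both bounds follow from $|\varphi|\le C\rho^\delta$. ∎

## 6 Non-Uniqueness Theorem for a Ball under Constant Traction

We first solve the elasticity problem in the ball for damage fields close to $\bar\zeta$. The value of the traction is selected by the damage field at the singular time.

**Lemma 7.** *There is $\varrho_0>0$, independent of $T$, with the following property. For $\|\phi\|_{\mathscr X}\le\varrho_0$ and $\zeta=\bar\zeta(1+\phi)$, the system (8) has a solution such that $q(t,1)$ is constant, $\log(v/\bar v)$ and $\log(q/\bar q)$ belong to $\mathscr C$, and*

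$$D=\bar D\Big[1-(2k\vartheta+1-k)\phi-2k\int_r^1\vartheta_r\,S\phi\,ds+\Sigma(\phi)\Big]. \tag{34}$$

*For $\|\phi\|_{\mathscr X},\|\phi'\|_{\mathscr X}\le\varrho\le\varrho_0$, the remainder satisfies*

$$\|\Sigma(0)\|_{\mathscr C}\le CT^{\delta/2},\qquad\|\Sigma(\phi)-\Sigma(\phi')\|_{\mathscr C}\le C(\varrho+T^{\delta/2})\|\phi-\phi'\|_{\mathscr X}. \tag{35}$$

*The solution at time $t$ depends only on $\phi(t,\cdot)$ and $\phi(0,\cdot)$.*

*Proof.* Call a map of $\phi$ *quadratic* if it vanishes at $0$ and has Lipschitz constant at most $C\varrho$ on each ball of radius $\varrho\le\varrho_0$.

Put $\varphi=\log(1+\phi)$. Equation (11) can be written as

$$\ell=S\big(k\varphi+\mathcal N(\ell-k\varphi)\big).$$

By Lemma 6(i) it is solved by contraction in $\mathscr X$, and $\ell-kS\phi$ is quadratic. The iteration acts at each time separately. At $r=0$ the equation says $d=\mathcal N(d)$. Since $d$ is small, $d(t,0)=0$.

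If $f_1,f_2\in\mathscr X$ have norm at most $1$ and vanish at $r=0$, then $|f_i|\le r^\delta$ and $|f_i(t,r)-f_i(0,r)|\le|t|^{\delta/2}$. Hence

$$\Big|\int_0^rf_1f_2\frac{ds}s\Big|\le Cr^{2\delta},\qquad\Big|\int_0^1\big[(f_1f_2)(t,s)-(f_1f_2)(0,s)\big]\frac{ds}s\Big|\le C|t|^{\delta/2}.$$

It follows that

$$I(t,r)=\int_0^r\frac{4\alpha\beta}b\sinh^2\frac d2\,\frac{ds}s\qquad\text{and}\qquad I(t,1)-I(0,1)$$

are quadratic with values in $\mathscr C$. Define

$$j(t)=\log\bar q(t,1)+\big((1-\vartheta)\ell\big)(t,1)+I(t,1),$$

$$\Lambda(t,r)=j(0)-j(t)-\int_r^1\vartheta_r\ell\,ds+I(t,r).$$

Then (12) holds. Lemma 2 gives a solution of (8) with $\log q(t,1)=j(0)$.

Consider the three terms of $j(0)-j(t)$ in $\mathscr C$. The first does not depend on $\phi$ and has norm at most $CT^{\delta/2}$, by (27). The second is linear in $\ell$. By (32) it is bounded by $C|t|^\delta\|\ell\|_{\mathscr X}\le CT^{\delta/2}\rho^\delta\|\ell\|_{\mathscr X}$. The third is quadratic.

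By (27), the map $\ell\mapsto\int_r^1\vartheta_r\ell\,ds$ is bounded on $\mathscr C$. The bracket in (13) is quadratic. Thus

$$\log(D/\bar D)=-(2k\vartheta+1-k)\phi-2k\int_r^1\vartheta_r\,S\phi\,ds+\Sigma_1(\phi),$$

where $\Sigma_1$ satisfies (35). Exponentiation in the algebra $\mathscr C$ gives (34)–(35). ∎

We can now prove the main result.

**Theorem 1.** *Let $\Omega$ be the unit ball, let (4) hold, and let $g\in C^\infty(\mathbb R)$. There exist a constant $p>0$, times $0<t_0<t_1$, a radial function $\zeta_0\in C^\infty(\overline\Omega)$ with $0<\zeta_0\le1$, and a family $(\zeta^\varsigma,\mathbf u^\varsigma)$, $\varsigma\in[0,1]$, of solutions of (1)–(3) on $[0,t_1]$ with $\zeta^\varsigma(0,\cdot)=\zeta_0$, such that:*

*(a) Each solution is $C^\infty$ on $([0,t_1]\setminus\{t_0\})\times\overline\Omega$. With $a$ as in Lemma 1,*

$$\zeta^\varsigma(t,x)\asymp\big(|x|^2+|t-t_0|\big)^{a/2}\qquad\text{on }[0,t_1]\times\overline\Omega.$$

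*(b) All the solutions coincide on $[0,t_0]$. If $\varsigma\ne\varsigma'$, then $\zeta^\varsigma(t,\cdot)\ne\zeta^{\varsigma'}(t,\cdot)$ for every $t\in(t_0,t_1]$.*

*(c) Each solution satisfies the energy equality*

$$\mathscr E(t)+\int_0^t\!\!\int_\Omega|\zeta^\varsigma_t|^2\,dx\,dt'=\mathscr E(0)\qquad\forall\,t\in[0,t_1].$$

*Proof.* We work on $[-T,T]$, with singular time $0$, and translate time at the end.

*Step 1. The ansatz.* Put

$$\psi=T^{\delta/2-\nu}\,t^{a/2+\nu}\,\Phi_*(x/\sqrt t)\quad(t>0),\qquad\psi=0\quad(t\le0).$$

By (25) and (29), $\psi_t-\Delta\psi=\mathcal K\psi$, and $|\psi|\le\rho^{a+\delta}$ for $t\le T$.

Let $F\in\mathscr Y$ vanish outside $(-T,T)\times\Omega$, and let $\|F\|_{\mathscr Y}\le\varrho$ and $|\varsigma|\le\varrho$. Set $\eta=\mathcal RF+\varsigma\psi$. To correct the boundary value, define

$$z_0(t)=1-\bar\zeta(t,1)-\eta(t,1)\quad(|t|\le T),\qquad z_0(t)=z_0(-T)\quad(t<-T).$$

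Let $z$ solve the heat equation in $(-\infty,T]\times\Omega$, with $z=z_0$ on $\Gamma$ and $z=z_0(-T)$ for $t\le-T$. Fix a smooth radial $\chi$ which equals $0$ for $r\le1/2$ and $1$ for $r\ge3/4$. We put

$$\zeta=\bar\zeta+\eta+\chi z=\bar\zeta(1+\phi),\qquad\phi=\phi_1+\phi_2,\quad\phi_1=\eta/\bar\zeta,\quad\phi_2=\chi z/\bar\zeta. \tag{36}$$

Then $\zeta=1$ on $\Gamma$.

The maximum principle, applied to $z$ and to its differences in time, bounds the $C^{1/4}$ norm of $z(\cdot,x)$ by that of $z_0$. Interior estimates give $|\nabla z|\le C\sup|z_0|$ for $r\le3/4$. By (27), the function $1-\bar\zeta(\cdot,1)$ has norm $O(T^{3/4})$ in $C^{1/4}[-T,T]$.

Together with (30), (31) and Lemma 6(ii), this shows that $(F,\varsigma)\mapsto\phi_i$ are affine maps into $\mathscr X$ with bounded linear parts. Their values at $(0,0)$ are $O(T^{3/4})$. The same holds for $z$ and $\nabla\chi\cdot\nabla z$ in $L^\infty$. For small $\varrho$ and $T$, Lemma 7 therefore provides $v$, $q$ and $D$.

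*Step 2. The fixed point.* By (31), the function (36) solves (9) if and only if, on $(-T,T)\times\Omega$,

$$F=\mathcal G(F,\varsigma):=g(\zeta)+2\nabla\chi\cdot\nabla z+z\Delta\chi+(\bar D-D-\mathcal K\eta). \tag{37}$$

We extend $\mathcal G$ by zero outside this set. By (28) and (34), the last term equals

$$\bar D(2k\vartheta+1-k)\phi_2+2k\bar D\Big[\int_r^1\vartheta_r\,S\phi_2\,ds-\int_1^\infty\vartheta_r\,S\phi_1\,ds\Big]-\bar D\,\Sigma(\phi).$$

The terms of $\mathcal G$ are of three kinds.

- The first three terms of (37) and $\bar D(2k\vartheta+1-k)\phi_2$ are bounded and Lipschitz in $(F,\varsigma)$ with values in $L^\infty$. Here we use that $\phi_2=0$ for $r\le1/2$. By (29), on $|t|<T$ the norm in $\mathscr Y$ is at most $T^{\delta/2}$ times the norm in $L^\infty$.

- The square bracket is affine in $(F,\varsigma)$. Its size and Lipschitz constant are $O(|t|^{1/2})$, by (27). Indeed, $S\phi_2=0$ for $r\le1/2$, and $|S\phi_1|\le C(\|F\|_{\mathscr Y}+|\varsigma|)\rho^\delta$. Moreover, $|t|^{1/2}\le T^{\delta/2}\rho^\delta$.

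- The remainder $\Sigma(\phi)$ is controlled by (35).

Since $\bar D\rho^\delta\le C|t|^{(a+\delta)/2-1}$, we conclude that $\|\mathcal G(0,0)\|_{\mathscr Y}\le CT^{\delta/2}$ and that $\mathcal G$ has Lipschitz constant

$$L_0\le C(\varrho+T^{\delta/2})$$

with respect to $\|F\|_{\mathscr Y}+|\varsigma|$. Choose first $\varrho$ and then $T$ small. For every $|\varsigma|\le\varrho$, the map $\mathcal G(\cdot,\varsigma)$ is a contraction of the ball of radius $\varrho$. Its fixed points satisfy

$$\|F^\varsigma-F^{\varsigma'}\|_{\mathscr Y}\le2L_0|\varsigma-\varsigma'|.$$

We obtain solutions $(\zeta^\varsigma,v^\varsigma,q^\varsigma)$ of (8)–(9) with $\zeta^\varsigma\asymp\rho^a$ and $0\le D\le C\rho^{a-2}$. We put $\mathbf u^\varsigma=c_0v^\varsigma x$.

*Step 3. The data agree and the solutions differ.* By Proposition 2 and Lemma 7, the restriction of $\mathcal G(F,\varsigma)$ to $t<0$ depends only on the restriction of $F$ to $t<0$, and not on $\varsigma$. So the Picard iterates starting from $0$ do not depend on $\varsigma$ for $t<0$. Hence all the solutions coincide for $t\le0$. The constant traction is determined by $\phi(0,\cdot)$, so it is the same number $p>0$ for all of them.

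Choose $y_0$ with $|\Phi_*(y_0)|\ge1/2$. We may assume $\sqrt T\,y_0\le1/2$. At $t=T$, $r=\sqrt T\,y_0$ the cut-off $\chi$ vanishes, and (31) gives

$$|\zeta^\varsigma-\zeta^{\varsigma'}|\ge\big(\tfrac12-CL_0\big)T^{(a+\delta)/2}|\varsigma-\varsigma'|.$$

For small $\varrho$ and $T$, the solutions are thus pairwise different at time $T$.

*Step 4. The bound $\zeta\le1$.* For $t<-T$ we have $\eta_t-\Delta\eta=\mathcal K\eta$. By (30) and interior estimates, $|\nabla\eta(-T,x)|\le C\varrho$ for $1/2\le|x|\le1$. On this set $\bar\zeta_r(-T,r)$ converges uniformly to $ar^{a-1}$ as $T\to0$. The function $z(-T,\cdot)$ is a small constant, and $\zeta(-T,r)$ is uniformly close to $r^a$ on $[0,1]$. Hence

$$\zeta(-T,r)\le1-c_1(1-r^2),$$

with $c_1>0$ independent of small $\varrho$ and $T$.

Since $D\ge0$, the function $\tilde\zeta=\zeta-1+c_1(1-r^2)$ satisfies $\tilde\zeta_t-\Delta\tilde\zeta\le C$. It is nonpositive on the parabolic boundary. Compare it with the solution of the heat equation with source $C$ and zero data in each half-space that contains $\Omega$ and touches $\Gamma$. This gives $\tilde\zeta\le C\sqrt T(1-r)$. So $\zeta\le1$ for small $T$. We now fix $\varrho$ and $T$.

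*Step 5. Regularity.* On compact subintervals of $(-T,T]\setminus\{0\}$, the field $\zeta$ is bounded below and the right-hand side of (9) is bounded. So $\zeta$ and $\nabla\zeta$ are Hölder continuous up to $\Gamma$ [18].

At these times, $\mathbf u(t)$ is the unique normalized solution of a uniformly elliptic traction problem. By the Schauder estimates [1], the map $\zeta(t)\mapsto\mathbf e(\mathbf u(t))$ is smooth from the positive functions in $C^{n,\sigma}(\overline\Omega)$ to $C^{n,\sigma}(\overline\Omega)$, for all $n\ge0$ and $0<\sigma<1$. Alternating this with the parabolic Schauder estimates [18], we find that $\zeta$ and $\mathbf u$ are smooth there.

In particular, $\zeta_0:=\zeta^\varsigma(-T/2,\cdot)$ is smooth and positive. The functions $D\le C\rho^{a-2}$ and $|\nabla\mathbf u|\le C\rho^{-1}$ are square integrable in space-time. Maximal $L^2$ regularity for the heat equation shows that each pair is a solution on $[-T/2,T]$ in the sense of Definition 1. It also shows that $\zeta$ is continuous with values in $H^1(\Omega)$.

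*Step 6. Immediate separation and the energy equality.* For two smooth solutions with positive damage fields and the same traction, subtraction of the equilibrium equations gives

$$\|\mathbf e(\mathbf u-\mathbf u')\|_{L^2}\le C\|\zeta-\zeta'\|_{L^2}.$$

Then (2) gives $\frac d{dt}\|\zeta-\zeta'\|_{L^2}^2\le C\|\zeta-\zeta'\|^2_{L^2}$. So if two of our solutions agreed at a time in $(0,T]$, they would agree at $T$, contrary to Step 3.

For $t\ne0$, differentiation of (5) and equations (1)–(3) give $\mathscr E'=-\int_\Omega\zeta_t^2\,dx$. The energy is continuous at $t=0$. Indeed, $\zeta$ is continuous in $H^1(\Omega)\cap C(\overline\Omega)$, and $v(t,1)$ is continuous. The elastic energy density $\zeta D/k$ is continuous for $r>0$ and is dominated by the integrable function $C(1+r^{2a-2})$. This proves the energy equality.

Finally, we translate $-T/2$ to $0$, put $t_0=T/2$ and $t_1=3T/2$, and rescale the parameter $\varsigma$. ∎

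*Remark 2.* The damage fields of Theorem 1 are substantial in the sense of [16], since $a<N$. They also satisfy a state constraint of the type imposed there. The source in (2) is bounded near $\Gamma$, so $\nabla\zeta^\varsigma$ is bounded near $\Gamma$. Hence, for suitable $c,C>0$,

$$\zeta_*(x):=\max\{c|x|^a,\ 1-C(1-|x|)\}\le\zeta^\varsigma(t,x)\le1,$$

where $\zeta_*=1$ on $\Gamma$ and $\zeta_*^{-1}\in L^1(\Omega)$.

*Remark 3.* The theorem also holds with a constant radial displacement prescribed on $\Gamma$ in place of the traction, the boundary term being omitted from (5). In Lemma 7 one takes $j(t)=\log\bar v(t,1)-(\vartheta\ell)(t,1)+I(t,1)$, which makes $v(t,1)$ constant. The estimates are unchanged.

We close with two consequences. The first concerns only smooth nondegenerate solutions. The second concerns the cost functional of [16].

**Corollary 2.** *Under the assumptions of Theorem 1, and with the traction $p$ found there, the following holds.*

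*(i) There are two sequences of smooth positive initial fields, with the same limit in $H^1(\Omega)\cap C(\overline\Omega)$, whose solutions are smooth and positive on a common time interval and converge at its end to different limits.*

*(ii) For all targets $\mathbf u_d$ outside a closed affine hyperplane of $L^2((0,t_1)\times\Omega)^N$, the functional*

$$\int_0^{t_1}\!\!\int_\Omega\Big(|\mathbf u-\mathbf u_d|^2+|\zeta-1|+\zeta\,|\mathbf e(\mathbf u)|^2\Big)dx\,dt$$

*takes different values on two solutions with the same initial field and the same traction.*

*Proof.* (i) Take the initial fields $\zeta^0(t_0+1/n,\cdot)$ and $\zeta^1(t_0+1/n,\cdot)$ for large $n$, and a time interval of length $(t_1-t_0)/2$.

(ii) If $\mathbf u^0=\mathbf u^1$, we test the difference of the equations (2) with $\zeta^0-\zeta^1$. Since $\zeta\mapsto\zeta^{k-1}$ is nondecreasing, Gronwall's lemma gives $\zeta^0=\zeta^1$, which is false. So $\mathbf u^0\ne\mathbf u^1$, and the difference of the two costs is a nonconstant continuous affine function of $\mathbf u_d$. ∎
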